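\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}

\title{The Action Dimension Determines the Sample Complexity of\\ Reinforcement Learning in Analytic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

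\begin{abstract}
Reinforcement learning (RL) succeeds on control tasks whose state spaces are far too large to cover with data. Tiwari, Gottesman and Konidaris suggested a reason: the states an agent attains have a dimension tied to that of its actions, so the cost of learning should be tied to it too. We prove a sharp form of this suggestion for deterministic continuous-time systems with unknown analytic dynamics, noisy returns and an arbitrary random start state. Let $d_a$ be the action dimension and $L=\log(1/\eps)$. The minimax number of episodes needed to compete, up to $\eps$, with a class $\Pi$ of analytic state-feedback policies is $\eps^{-2}\log|\Pi|\cdot e^{\Theta(\cE)}$, where $\cE=d_a\log^2(e+L/d_a)$ if $d_a\le L$ and $\cE=L\log(e+d_a/L)$ otherwise. This is $\eps^{-2-o(1)}\log|\Pi|$ for fixed $d_a$ and polynomial in $d_a$ for fixed $\eps$. The state dimension does not appear. No model class, value function class, coverage condition or transition noise is needed. For norm-bounded GeLU networks of fixed depth and any width, the factor $\log|\Pi|$ disappears as well. The upper bound comes from a single batch of random open-loop controls, which evaluates all feedback policies at once. We also show that the rate fails under Brownian disturbances, and that finitely smooth rewards force superpolynomially many episodes.
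\end{abstract}

\section{Introduction}

An RL agent has to find a good policy from a limited number of trials in an environment it does not know. Agents with neural policies do this routinely on simulated robots \citep{lillicrap,haarnoja}. Nonparametric theory does not account for this, because its guarantees deteriorate exponentially with the state dimension $d_s$ \citep{maran,haussmann}. Guarantees that avoid $d_s$ usually assume that the dynamics or the value functions belong to a small known class.

\citet{tiwari25} approach this gap through geometry. They expand the trajectories of a wide two-layer policy in a Lie series and find that, over a short time, the attained states concentrate near a manifold of dimension at most $2d_a+1$. By analogy with supervised learning on manifolds, they suggest that data efficiency in RL should depend on this dimension more than on $d_s$. They do not give a bound on the number of episodes.

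Low-dimensional geometry does not immediately give such a bound. The manifold is only approximate, and it depends on the unknown dynamics. It also depends on the start state. If start states are drawn from a high-dimensional distribution, the agent sees each manifold exactly once, and their union can fill the state space. The agent has no hope of learning the dynamics or the value function there.

One can instead try to compare policies directly, which is the goal of \emph{agnostic} RL. With $A$ actions and $H$ decisions, importance sampling finds an $\eps$-optimal member of a class $\Pi$ from $O(A^H\eps^{-2}\log|\Pi|)$ episodes \citep{kearns}, and the factor $A^H$ is unavoidable in general \citep{krishnamurthy,jia}. In continuous control both $A$ and $H$ are infinite. Discretising them at accuracy $\eps$ gives a bound exponential in $1/\eps$.

We determine what replaces $A^H$ when the environment and the policies are analytic. The answer depends on $d_a$ and $\eps$, and we find it up to a constant in the exponent for all values of both. The main idea is that the agent needs the low-dimensional structure only at a very coarse resolution, polynomial in $1/\log(1/\eps)$. At that resolution, random open-loop controls cover a noisy version of every feedback policy. The return is an analytic function of the noise level, so the noise can be removed afterwards by extrapolation. We then give matching lower bounds, and show that neither determinism nor analyticity can simply be dropped.

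\section{Background and Mathematical Preliminaries}

We first fix the learning problem and then the regularity condition. Throughout, $|\cdot|$ is the Euclidean norm of a real or complex vector or tensor, and $u\cdot v=\sum_i u_iv_i$ without conjugation.

\subsection{Continuous-Time Reinforcement Learning}

The state set is $\cS\subset\R^{d_s}$. The action set $\cA\subset\R^{d_a}$ is closed, convex and contains the unit ball. In each episode a start state $s_0$ is drawn independently from an unknown distribution, and
\begin{equation}\label{eq:ode}
\dot s_t=f(s_t,a_t),\qquad t\in[0,T].
\end{equation}
The agent chooses a piecewise continuous control $a_t\in\cA$ and observes the path $(s_t)$. At the end it observes a noisy return $Y$ whose conditional mean, given everything that came before, is $f_r(s_T)$. It does not know $f$ or $f_r$, and it cannot choose or repeat a start state. The value of a policy $\pi$ is $J(\pi)=\E f_r(s_T^\pi)$, where $s^\pi$ solves \eqref{eq:ode} with $a_t=\pi(s_t)$. A policy $\hat\pi$ is \emph{$\eps$-optimal} for a class $\Pi$ if $J(\hat\pi)\ge\sup_{\pi\in\Pi}J(\pi)-\eps$.

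Our learner uses the path only through the functions $t\mapsto\pi(s_t)$. Coordinates that the policies ignore can therefore be hidden from it. Such coordinates can hold random physical parameters. They can also hold a clock and an accumulated reward, so discounted running rewards and control costs are included. The dynamics need not be control affine.

\subsection{Analytic Environments}

For $X\subset\R^d$, let $X_\rho=\{z\in\CC^d:\operatorname{dist}(z,X)<\rho\}$. Fix constants $M\ge1$ and $\rho\in(0,1]$.

\begin{assumption}\label{ass}
The maps $f:\cS_\rho\times\cA_\rho\to\CC^{d_s}$ and $f_r:\cS_\rho\to\CC$ are holomorphic, real at real points, and bounded in norm by $M$. Also $|Y|\le M$. From every possible start state, every control with values in $\cA$ keeps the state in $\cS$ on $[0,T]$.
\end{assumption}

This says, in essence, that derivatives of order $k$ are bounded by $Mk!\rho^{-k}$. It does not make the environment statistically simple: even the linear reward functions form a family of dimension $d_s$. We assume nothing about controllability, stability or the start distribution. The letters $C,c$ denote positive constants that depend only on $(T,M,\rho)$ and may change from line to line.

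\section{Model for Neural Policies}\label{sec:model}

Policies may read the entire state, but they must be as regular as the environment.

\begin{definition}
A policy is \emph{admissible} if it is a holomorphic map $\pi:\cS_\rho\to\CC^{d_a}$ that is bounded by $M$ and sends real points into $\cA$. A class $\Pi$ of admissible policies has \emph{complexity at most $\kappa$} if one of the following holds.
\begin{enumerate}[label=(\roman*),nosep]
\item $\log|\Pi|\le\kappa$.
\item Every $\pi\in\Pi$ has the form $\pi(s)=\Phi(s)W$ with $W\in\ell^2$ real and $|W|\le1$. Here $\Phi$ is a fixed holomorphic map from $\cS_\rho$ to the Hilbert--Schmidt operators $\ell^2\to\CC^{d_a}$, real at real points, with $\|\Phi(s)\|_{\HS}^2\le\kappa$.
\end{enumerate}
\end{definition}

Case (ii) is the form taken by the linearised networks of \citet{tiwari25}. It also contains networks that are not linearised. Let $o:\cS_\rho\to\CC^d$ be a holomorphic input map, real at real points, with $|o|\le1$. For bounded $\cS$ this can be a multiple of the identity. For any $\cS$ and $\rho\le1/2$ it can be
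\begin{equation}\label{eq:normalise}
o(s)=s/\sqrt{1+s\cdot s},
\end{equation}
because $\operatorname{Re}(1+s\cdot s)=1+|\operatorname{Re}s|^2-|\operatorname{Im}s|^2>|s|^2$. Let $\varphi$ be an entire activation function, such as GeLU. We call a feed-forward network \emph{$B$-bounded} if
\begin{itemize}[nosep]
\item each unit of the first layer is $\varphi(w\cdot o(s)+b)$ with $|w|+|b|\le B$;
\item each later hidden unit is $\varphi(\sum_lw_lu_l+b)$ with $\sum_l|w_l|+|b|\le B$, where $u_l$ are the units of the previous layer;
\item the output is $\sum_lC_lu_l+C_0$, with vectors $C_l\in\R^{d_a}$ satisfying $\sum_l|C_l|+|C_0|\le B$.
\end{itemize}

\begin{proposition}\label{prop:nets}
There is $B'=B'(B,h,\varphi)$ such that all $B$-bounded networks with $h$ hidden layers, of all widths, are bounded by $B'$ on $\cS_\rho$ and have the form (ii) with one common $\Phi$ and $\kappa=2d_aB'^2$.
\end{proposition}

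This is a version of the kernel embedding of \citet{shalev} and \citet{zhang}. A proof is given in Appendix~\ref{app:nets}.

\section{Main Result: Sample Complexity from the Action Dimension}

For $\eps\in(0,1/e]$ write $L=\log(1/\eps)$ and
\begin{equation}\label{eq:E}
\cE(d_a,L)=\begin{cases}d_a\log^2(e+L/d_a),&d_a\le L,\\[2pt] L\log(e+d_a/L),&d_a>L.\end{cases}
\end{equation}
In both cases $\log(d_aL)\le3\cE$, so factors polynomial in $d_a$ and $L$ can be absorbed into $e^{C\cE}$.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a class of admissible policies of complexity at most $\kappa$, and let $\delta\in(0,1)$. There is a learner that runs
\[
N\le\frac{1+\kappa+\log(1/\delta)}{\eps^2}\,\exp\big(C\,\cE(d_a,L)\big)
\]
episodes and returns a function $\hat J$ with the following property. In every environment satisfying Assumption~\ref{ass}, of any state dimension, with probability at least $1-\delta$,
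\[
\sup_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|\le\eps.
\]
In particular, any $\eps$-maximiser of $\hat J$ is $3\eps$-optimal. The controls are open loop and are drawn in advance, from distributions that depend only on $(\eps,\cA,T,M,\rho)$.
\end{theorem}

\begin{corollary}
Let $\Pi$ be any set of $B$-bounded GeLU networks with $h$ hidden layers whose outputs at real points lie in $\cA$. An $\eps$-optimal policy can be found with probability $1-\delta$ from $\eps^{-2}\log(e/\delta)\exp(C'\cE(d_a,L))$ episodes. The constant $C'$ depends only on $(T,M,\rho,B,h)$, and not on $d_s$ or the widths.
\end{corollary}

The corollary follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:nets}, with $M$ replaced by $\max(M,B')$.

For fixed $d_a$, the theorem says that RL costs only a factor $\exp(O(d_a(\log\log(1/\eps))^2))$ more than the usual $\kappa/\eps^2$ of supervised learning. The square has a geometric meaning. Over a short interval, the $j$-th Taylor coefficient of $t\mapsto\pi(s_t)$ lies in a $d_a$-dimensional ball of radius about $2^{-j}$, whatever the policy and the start state. At resolution $x$ there are therefore about $\exp(d_a\log^2(1/x))$ different ways to act. Taking $x=\eps$ would give the superpolynomial bound $\exp(d_aL^2)$. We show that $x\approx(d_a/L)^2$ is enough.

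The proof is completed in Appendix~\ref{app:main}. It has four steps.
\begin{enumerate}
\item We mix the Taylor coefficients of the action with noise of size $x$. The return is holomorphic in $x$ on a disc whose radius does not depend on any dimension. The noise also comes back through the feedback loop, but its $j$-th coefficient comes back smaller by a factor of order $j$ (Appendix~\ref{app:series}).
\item Chebyshev extrapolation recovers the return at $x=0$ from returns at $x\gtrsim(d_a/L)^2$, and amplifies errors by only $e^{Cd_a}$ (Appendix~\ref{app:extra}).
\item The $j$-th Taylor coefficient of $\pi(s_t)$ depends only on lower coefficients of the control. This triangular structure gives an explicit likelihood ratio between the noisy feedback policy and a Gaussian open-loop control. Computing it requires no knowledge of $f$ (Appendix~\ref{app:estimate}).
\item When $d_a>L$, we evaluate the weakened policies $\theta\pi$ for $\theta\lesssim\sqrt{L/d_a}$ and continue analytically to $\theta=1$ (Appendix~\ref{app:main}).
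\end{enumerate}

\section{Validation by Lower Bounds}

We test Theorem~\ref{thm:main} in two ways: against the best possible learner, and against weaker assumptions. All examples have $T=1$, $M=2$, $\rho=1/10$, the unit ball as $\cA$, and $Y\in\{-1,1\}$. The learner may be adaptive, may know the dynamics, and may output a policy outside $\Pi$. We say that it \emph{succeeds} on a family of environments if in each of them its output is $\eps$-optimal with probability at least $2/3$. The proofs are in Appendix~\ref{app:lower}.

\subsection{The Exponent Is Optimal}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. For every $d_a\ge1$ and $\eps\le\eps_0$ there are arbitrarily large finite admissible classes $\Pi$, each with a family of environments satisfying Assumption~\ref{ass}, on which every successful learner needs
\[
N\ge\frac{\log|\Pi|}{\eps^2}\,\exp\big(c\,\cE(d_a,L)\big)
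\]
episodes.
\end{theorem}

Thus \eqref{eq:E} is the right exponent over the whole range of $d_a$ and $\eps$. In the worst case, adaptive exploration can improve only the constant in front of it.

\subsection{The Role of the Assumptions}

\begin{theorem}\label{thm:limits}
Let $d_a=1$.
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose a Brownian motion whose covariance has trace $1$ may be added to \eqref{eq:ode}. For all small $\eps$ there are a finite admissible class $\Pi$ and a family of environments on which success requires $N\ge\eps^{-2}\log|\Pi|\,\exp(cL^{1/8})$.
\item Fix an integer $q\ge1$. Suppose the reward is only required to have derivatives up to order $q$ bounded by a suitable constant $C_q$. For all small $\eps$ there are an admissible class of complexity at most $1$ and a family of environments on which success requires $N\ge\exp(cL^2/q^2)$.
\end{enumerate}
\end{theorem}

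Part (a) shows that transition noise can make the problem strictly harder than Theorem~\ref{thm:main} allows. Part (b) shows that no finite order of smoothness gives a bound that is polynomial in $1/\eps$ and free of $d_s$.

\section{Discussion}

For analytic control systems, the number of episodes needed to compete with a policy class is set by the action dimension and by the statistical complexity of the class. This holds even when the visited states have full dimension, and the learner never estimates a model or a critic.

The result has limits. It is statistical: maximising $\hat J$ is in general a nonconvex problem, and we make no claim that policy gradient methods attain this rate. The horizon and the analyticity bounds are held fixed, and $C$ grows quickly with them. The learner differentiates the observed path, so it uses the exact observations of the continuous-time model. ReLU policies are not covered. Earlier work, and the origin of the techniques we use, are discussed in Appendix~\ref{app:related}.

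\appendix
\newpage
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Power Series Background}\label{app:background}

For a vector-valued power series $u=\sum_{j\ge0}[u]_jz^j$ and $k\in\{2,3\}$, define
\[
\|u\|_{(k)}=\sup_{j\ge0}\,(j+1)^k\,|[u]_j|.
\]
Both norms are complete, and $\sup_{|z|\le1}|u(z)|\le2\|u\|_{(2)}\le2\|u\|_{(3)}$. Let $P_p$ keep the terms of degree less than $p$, with $P_\infty$ the identity. It does not increase either norm. Integration, $Iu(z)=\int_0^zu$, gains one power:
\begin{equation}\label{eq:gain}
\|Iu\|_{(3)}=\sup_{j\ge1}\frac{(j+1)^3}{j}\,|[u]_{j-1}|\le8\|u\|_{(2)}.
\end{equation}
Put $r_0=\rho/(40e)$ and $\Lambda=4eM/\rho$.

\begin{lemma}\label{lem:compose}
Let $F$ be a vector-valued holomorphic map, bounded by $M$ on the ball of radius $\rho$ about $b$. For $k\in\{2,3\}$, the map $u\mapsto F(b+u)$ is holomorphic and $\Lambda$-Lipschitz in $\|\cdot\|_{(k)}$ on the ball $\|u\|_{(k)}\le r_0$.
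\end{lemma}

\begin{proof}
One of $i+1$ and $j-i+1$ is at least $(j+2)/2$. Hence
\[
\sum_{i=0}^j\frac1{(i+1)^k(j-i+1)^k}\le\frac{2^{k+1}}{(j+2)^k}\sum_{i\ge1}\frac1{i^k}\le\frac{20}{(j+1)^k}.
\]
By induction, an $n$-linear map $F_n$ satisfies $\|F_n(u_1,\dots,u_n)\|_{(k)}\le20^{n-1}\|F_n\|\prod_i\|u_i\|_{(k)}$. Write $F(b+u)=\sum_nF_n(u,\dots,u)$ with $F_n$ symmetric. Cauchy's estimate on complex lines gives $|F_n(u,\dots,u)|\le M(|u|/\rho)^n$. Polarisation costs a factor of at most $n^n/n!\le e^n$ \citep[Chapter~1]{dineen}, so $\|F_n\|\le M(e/\rho)^n$. The series therefore converges uniformly on a ball slightly larger than the stated one. On the stated ball its Lipschitz constant is at most
\[
\sum_{n\ge1}nM(e/\rho)^n(20r_0)^{n-1}=\frac{eM}{\rho}\sum_{n\ge1}n2^{1-n}=\Lambda.\qedhere
\]
\end{proof}

\section{Feedback Action Series under Perturbation}\label{app:series}

Fix an admissible $\pi$ and $\theta\in[0,1]$. Since $\cA$ is convex and contains $0$, the policy $\theta\pi$ is also admissible. On a time interval of length $\Delta$, rescaled to $z\in[0,1]$, write the state as $s+y(z)$ with $s\in\cS$. We study the system
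\begin{equation}\label{eq:local}
a=g\,P_p\pi(s+y)+v,\qquad y=y_0+\Delta\,If(s+y,a).
\end{equation}
The offset $y_0$, the scalar gain $g$ and the polynomial input $v$ may be complex. These equations determine the coefficients of $y$ and $a$ one after another, so they have at most one power series solution. Put $r=r_0/(8\Lambda)$.

\begin{lemma}\label{lem:local}
There is $\Delta_0=\Delta_0(M,\rho)>0$ such that the following holds for $\Delta\le\Delta_0$ and $1\le p\le\infty$. If $|y_0|$, $|g-\theta|$ and $\|v\|_{(2)}$ are at most $r$, then \eqref{eq:local} has a solution with $\|y\|_{(3)}\le2r$, and it is holomorphic in $(y_0,g,v)$. Let $y^*$ be the solution for $(y_0,g,v,p)=(0,\theta,0,\infty)$. Then
\begin{align}
|[\pi(s+y^*)]_j|&\le M2^{-j}(j+1)^{-2},\label{eq:decay}\\
\|y-y^*\|_{(3)}&\le2|y_0|+\frac{|g-\theta|+\|v\|_{(2)}+2^{-p}}{12\Lambda}.\label{eq:stable}
\end{align}
\end{lemma}

\begin{proof}
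Let $\Xi(y)$ be the right side of the second equation, with $a$ given by the first. If $\|y\|_{(3)}\le2r$, Lemma~\ref{lem:compose} applied to $\pi$ gives
\[
\|y\|_{(2)}+\|a-\theta\pi(s)\|_{(2)}\le2r+4\Lambda r+Mr+r\le r_0.
\]
So Lemma~\ref{lem:compose} also applies to $f$ at the point $(s,\theta\pi(s))\in\cS\times\cA$, and $\|f(s+y,a)\|_{(2)}\le M+\Lambda r_0\le2M$. By \eqref{eq:gain}, $\|\Xi(y)\|_{(3)}\le r+16\Delta M$, and $\Xi$ has Lipschitz constant at most $8\Delta\Lambda(1+2\Lambda)$.

Choose $\Delta_0\le1/(192\Lambda^2M)$ so small that $\Xi$ maps the ball $\|y\|_{(3)}\le2r$ into itself and is a $\frac12$-contraction for every $\Delta\le2\Delta_0$. The fixed point is a uniform limit of iterates that are holomorphic in $(y_0,g,v)$, so it is holomorphic too.

Let $\tilde y$ be the analogue of $y^*$ for the step $2\Delta$. By uniqueness, $y^*(z)=\tilde y(z/2)$. The series $\pi(s+\tilde y)$ has constant term $\pi(s)$, and $\|\pi(s+\tilde y)-\pi(s)\|_{(2)}\le2\Lambda r\le M$. This gives \eqref{eq:decay}. In particular $\|\pi(s+y^*)\|_{(2)}\le M$ and $\|(P_\infty-P_p)\pi(s+y^*)\|_{(2)}\le M2^{-p}$. Therefore
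\[
\|y-y^*\|_{(3)}\le2\|\Xi(y^*)-y^*\|_{(3)}\le2|y_0|+16\Delta\Lambda\big(M|g-\theta|+M2^{-p}+\|v\|_{(2)}\big),
\]
which implies \eqref{eq:stable}.
\end{proof}

From now on, $m=\lceil T/\Delta_0\rceil$, $\Delta=T/m$ and $r_1=4^{-m}r$. These depend only on $(T,M,\rho)$.

Let $p$ be finite with $8M2^{-p}<r_1$. Let $w_0,\dots,w_{m-1}$ be real $\R^{d_a}$-valued polynomials of degree less than $p$ with $\|w_i\|_{(2)}\le1/4$. The \emph{rollout at noise level $x$} starts at $s_0$ and, on the interval $[i\Delta,(i+1)\Delta]$, follows \eqref{eq:local} with
\[
s=s_{i\Delta},\qquad y_0=0,\qquad g=\theta(1-x),\qquad v=xw_i.
\]

\begin{lemma}\label{lem:global}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For real $x\in[8M2^{-p},r_1)$ the rollout is well defined and its actions lie in $\cA$. On each interval, $\|y\|_{(3)}\le2r$ and
\begin{equation}\label{eq:coeff}
|[\pi(s+y)]_j|\le\frac{M2^{-j}}{(j+1)^2}+\frac{x}{4(j+1)^3}.
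\end{equation}
\item The reward $f_r(s_T)$ of the rollout extends to a holomorphic function of $x$ on $|x|<r_1$, bounded by $M$. Its value at $x=0$ is within $C2^{-p}$ of $f_r(s_T^{\theta\pi})$.
\item The function $\theta\mapsto J(\theta\pi)$ extends holomorphically to the complex neighbourhood $\cU=[0,1]_{r_1}$, and is bounded by $M$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose the state $s$ at the start of an interval lies in $\cS$. By \eqref{eq:stable}, $\|y-y^*\|_{(3)}\le x/(4\Lambda)$. Lemma~\ref{lem:compose} then gives $\|\pi(s+y)-\pi(s+y^*)\|_{(3)}\le x/4$, and \eqref{eq:coeff} follows from \eqref{eq:decay}. For $z\in[0,1]$,
\[
a(z)=(1-x)\,\theta\pi(s+y(z))+x\Big(w_i(z)-\frac gx\sum_{j\ge p}[\pi(s+y)]_jz^j\Big).
\]
We have $|w_i(z)|\le1/2$, and the sum has norm at most $2M2^{-p}+x/4\le x/2$. So $a(z)$ is a convex combination of a point of $\cA$ and a point of the unit ball, and it lies in $\cA$. By Assumption~\ref{ass}, the next interval also starts in $\cS$.

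(b) Concatenating the solutions $y^*$ gives the trajectory $s^{\theta\pi}$, which lies in $\cS$. For complex $|x|<r_1$, solve \eqref{eq:local} on interval $i$ with base point $s^{\theta\pi}_{i\Delta}$ and offset $e_i$, where $e_0=0$ and $e_{i+1}=y(1)-y^*(1)$. Put $\eta=2|x|+2^{-p}<3r_1$. By \eqref{eq:stable}, $|e_{i+1}|\le4|e_i|+\eta$. Hence $|e_i|\le4^m\eta/3<r$ for all $i\le m$, and Lemma~\ref{lem:local} applies at every step.

It follows that $f_r(s_T^{\theta\pi}+e_m)$ is holomorphic in $x$ and bounded by $M$. For the real $x$ in (a) it equals the reward of the rollout, by uniqueness of power series solutions. At $x=0$ it differs from $f_r(s_T^{\theta\pi})$ by at most $\Lambda|e_m|\le C2^{-p}$.

(c) Repeat the argument for (b) with $p=\infty$, $v=0$ and a complex gain satisfying $|g-\theta|<r_1$. Then average over $s_0$. For each $\theta\in[0,1]$ this gives a holomorphic function on the disc $|g-\theta|<r_1$ that is bounded by $M$ and equals $J(g\pi)$ for $g\in[0,1]$. These functions agree on overlaps by the identity theorem.
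\end{proof}

\section{Extrapolation}\label{app:extra}

Let $T_k$ be the Chebyshev polynomial of degree $k\ge1$. The next lemma is classical.

\begin{lemma}\label{lem:extra}
Let $0\le\alpha<\beta<1$ and $t\in[0,1)\setminus[\alpha,\beta]$. There are nodes $x_0,\dots,x_k\in[\alpha,\beta]$ and real weights $\lambda_0,\dots,\lambda_k$ such that every holomorphic $F$ bounded by $M$ on the unit disc satisfies
\[
\Big|F(t)-\sum_n\lambda_nF(x_n)\Big|\le\frac M{1-t}\Big(\frac{\max(t,\beta)}{1-\beta}\Big)^{k+1}.
\]
If $t=0$ and $\alpha=\gamma^2\beta$ with $0<\gamma\le1/2$, then $\sum_n|\lambda_n|\le e^{3\gamma k}$. If $\alpha=0$, then $\sum_n|\lambda_n|\le(4/\beta)^k$.
\end{lemma}

\begin{proof}
Take as nodes the $k+1$ points of $[\alpha,\beta]$ at which $Q(x)=T_k\big(\frac{2x-\alpha-\beta}{\beta-\alpha}\big)$ equals $\pm1$. Let $\lambda_n$ be the Lagrange basis polynomials evaluated at $t$. By Hermite's formula \citep[Chapter~11]{trefethen}, the error equals
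\[
\frac1{2\pi i}\oint_{|z|=R}\frac{F(z)}{z-t}\prod_n\frac{t-x_n}{z-x_n}\,dz\qquad\text{for }\max(t,\beta)<R<1.
\]
Letting $R\to1$ gives the first claim. Since $t$ lies outside $[\alpha,\beta]$, the signs of the $\lambda_n$ alternate. So do those of the $Q(x_n)$, and interpolation reproduces $Q$. Hence $\sum_n|\lambda_n|=|Q(t)|$. Now use $T_k(u)\le(u+\sqrt{u^2-1})^k$ for $u\ge1$. In the first case $u+\sqrt{u^2-1}=(1+\gamma)/(1-\gamma)\le e^{3\gamma}$. In the second it is at most $2u\le4/\beta$.
\end{proof}

\section{Estimating Returns from Open-Loop Episodes}\label{app:estimate}

Fix $\theta\in[0,1]$, $\gamma\in(0,1/12]$, and integers $j_0\ge0$ and $p\ge1$ such that
\begin{equation}\label{eq:xstar}
x_*:=\gamma^2r_1/4\ \ge\ 8M2^{-p}.
\end{equation}
Until Lemma~\ref{lem:combine}, we also fix a noise level $x\in[x_*,r_1/4]$ and put $g=\theta(1-x)$. Indices $(i,j)$ range over $0\le i<m$ and $0\le j<p$, in lexicographic order.

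\paragraph{The noisy policy.}
Let $\phi$ be the density of an array $\zeta=(\zeta_{ij})$ of independent standard Gaussian vectors in $\R^{d_a}$. They satisfy $\Pr(|\zeta_{ij}|>\sqrt{d_a}+u)\le e^{-u^2/2}$. So there is a constant $R=R(m)\ge1$ such that, with $R_j=R\sqrt{d_a\log(j+3)}$, the inequalities $|\zeta_{ij}|\le R_j$ all hold with probability at least $1/2$. Define
\[
\chi(\zeta)=\min\Big\{1,\Big(2-\max_{i,j}\frac{|\zeta_{ij}|}{R_j}\Big)_+\Big\},\qquad Z=\int\chi\phi\ \ge\frac12,\qquad\sigma_j=\frac{x}{8R_j(j+1)^2}.
\]
If $\chi(\zeta)>0$, the polynomials $w_i=\sum_j\zeta_{ij}z^j/(8R_j(j+1)^2)$ satisfy $\|w_i\|_{(2)}\le1/4$. Let $F^\pi(x)$ be the expected reward of the corresponding rollout when $\zeta$ has density $\chi\phi/Z$ and is independent of $s_0$. The law of the $w_i$ does not depend on $x$. By Lemma~\ref{lem:global}(b),
\begin{equation}\label{eq:F}
F^\pi\text{ is holomorphic on }|x|<r_1,\qquad|F^\pi|\le M,\qquad|F^\pi(0)-J(\theta\pi)|\le C2^{-p}.
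\end{equation}

\paragraph{The exploration.}
Define
\begin{equation}\label{eq:nu}
\nu_j=8R\,\theta\sqrt{\log(j+3)}\,\Big(\frac{M2^{-j}}{x_*}+\frac1{j+1}\Big),\qquad
\tau_j=\begin{cases}(1+\nu_j)\sigma_j,&j<j_0,\\ \sigma_j,&j\ge j_0.\end{cases}
\end{equation}
The learner draws independent vectors $c_{ij}\sim\mathcal N(0,\tau_j^2\,\mathrm{Id})$ and forms the control $a^c_{(i+z)\Delta}=\sum_jc_{ij}z^j$, for $z\in[0,1)$. It plays the nearest-point projection of $a^c$ onto $\cA$. Let $(s_t)$ be the resulting path.

\paragraph{The weight.}
Let $\mu^\pi_{i0}=\pi(s_{i\Delta})$. For $j\ge1$, let $\mu^\pi_{ij}=0$ if $c_{i0}\notin\cA$. Otherwise let $\mu_{ij}^\pi=[\pi(\bar s)]_j$, where $\bar s(z)$ is the local solution of
\[
\bar s'=\Delta f\Big(\bar s,\sum_lc_{il}z^l\Big),\qquad\bar s(0)=s_{i\Delta}.
\]
The coefficient $[\bar s]_j$ involves $c_{il}$ only for $l<j$. Thus \emph{$\mu^\pi_{ij}$ is a function of $s_0$ and of the coefficients that precede $c_{ij}$}. Put
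\[
\zeta^\pi_{ij}=\frac{c_{ij}-g\mu^\pi_{ij}}{\sigma_j},\qquad
\ell^\pi=\sum_{i,j}\Big(d_a\log\frac{\tau_j}{\sigma_j}+\frac{|c_{ij}|^2}{2\tau_j^2}-\frac{|\zeta^\pi_{ij}|^2}2\Big),
\]
and
\begin{equation}\label{eq:H}
V=md_a\sum_{j\ge j_0}\nu_j^2,\qquad H=2md_a\sum_{j<j_0}\log(1+\nu_j)+\frac V2+\sqrt{2Vp}.
\end{equation}
The weight of the episode for the policy $\pi$ is
\[
\omega^\pi=Z^{-1}\chi(\zeta^\pi)\exp\big(\min(\ell^\pi,H)\big)\ \le\ 2e^H.
\]

\begin{lemma}\label{lem:bias}
The weight $\omega^\pi$ can be computed from $c$ and the observed path, and $|\E[Y\omega^\pi]-F^\pi(x)|\le2Me^{-p}$.
\end{lemma}

\begin{proof}
Fix $s_0$. The map $c\mapsto\zeta^\pi$ is a bijection, because the equations $c_{ij}=g\mu^\pi_{ij}+\sigma_j\zeta_{ij}$ can be solved in order. When $\chi(\zeta)>0$, the action coefficients of the rollout with noise $\zeta$ solve these same equations. In that case $a^c$ is the control of this rollout, and it lies in $\cA$ by Lemma~\ref{lem:global}(a).

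Consequently $\omega^\pi=0$ whenever $a^c$ leaves $\cA$. If $a^c$ stays in $\cA$, no projection occurs, and $\mu^\pi_{ij}$ is $\Delta^j/j!$ times the $j$-th right derivative of $t\mapsto\pi(s_t)$ at $i\Delta$. This proves the first claim.

Integrating one coefficient at a time shows that the change of variables is $dc=\prod_{i,j}\sigma_j^{d_a}\,d\zeta$. By the definition of $\ell^\pi$, the law of $c$ multiplied by $e^{\ell^\pi}$ is therefore carried to $\phi(\zeta)\,d\zeta$. Hence
\[
\E\big[YZ^{-1}\chi(\zeta^\pi)e^{\ell^\pi}\big]=F^\pi(x).
\]
Truncating $\ell^\pi$ at $H$ changes the left side by at most $2M\Pr(\chi(\zeta)>0,\ \ell^\pi>H)$, where now $\zeta\sim\phi$. It remains to bound this probability by $e^{-p}$.

Let $u_{ij}=g\mu^\pi_{ij}/\sigma_j$. When $\chi(\zeta)>0$, the bound \eqref{eq:coeff} gives $|u_{ij}|^2\le d_a\nu_j^2$. For $j<j_0$, the Cauchy--Schwarz inequality gives
\[
\frac{|u_{ij}+\zeta_{ij}|^2}{(1+\nu_j)^2}-|\zeta_{ij}|^2\le\frac{|u_{ij}|^2}{2\nu_j+\nu_j^2}\le\frac{d_a\nu_j}{2+\nu_j}\le d_a\log(1+\nu_j).
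\]
(If $\nu_j=0$, the left side is zero.) So the $(i,j)$ term of $\ell^\pi$ is at most $2d_a\log(1+\nu_j)$. For $j\ge j_0$ that term equals $u_{ij}\cdot\zeta_{ij}+|u_{ij}|^2/2$.

Let $\tilde u_{ij}=u_{ij}\mathbf 1\{|u_{ij}|^2\le d_a\nu_j^2\}$ and $D=\sum_i\sum_{j\ge j_0}\tilde u_{ij}\cdot\zeta_{ij}$. The event in question implies $D>\sqrt{2Vp}$. Each $\tilde u_{ij}$ depends only on earlier entries of $\zeta$, so conditioning successively gives $\E e^{\lambda D}\le e^{\lambda^2V/2}$ for all real $\lambda$. Chernoff's bound now gives $\Pr(D>\sqrt{2Vp})\le e^{-p}$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Over $n$ independent episodes, with probability at least $1-\delta$,
\[
\sup_{\pi\in\Pi}\Big|\frac1n\sum_{b=1}^nY_b\omega_b^\pi-\E[Y\omega^\pi]\Big|\le e^H\Big(\frac{d_ap}{x_*}\Big)^C\sqrt{\frac{1+\kappa+\log(1/\delta)}n}.
\]
\end{lemma}

\begin{proof}
The summands are bounded by $2Me^H$. If $\log|\Pi|\le\kappa$, use Hoeffding's inequality and a union bound. Constant factors are absorbed into the power because $1/x_*>2$.

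Now let $\pi=\Phi W$. The weights are continuous in $W$, so we may take $\Pi$ countable. For fixed $c$, the weight is a function of the vector $\mu^\pi=(\mu^\pi_{ij})$. The cutoff $\chi$ is $1$-Lipschitz in $\zeta$. On its support the gradient of $\ell^\pi$ in $\zeta$ has norm $|\zeta|\le2\sqrt{mp}\,R_p$. Hence $Y\omega^\pi$ is a $\lambda$-Lipschitz function of $\mu^\pi$, with
\[
\lambda=\frac{2Me^H(1+2\sqrt{mp}\,R_p)}{\min_j\sigma_j}\le e^H(d_ap/x_*)^C.
\]

Call an episode \emph{active} if its weight is nonzero for some $\pi\in\Pi$. An active episode is a rollout. By Lemma~\ref{lem:global}(a), its path on each interval extends holomorphically to the unit disc with values in $\cS_\rho$. Cauchy's estimate bounds every Taylor coefficient of $\Phi(s+y(z))$ by $\sqrt\kappa$ in Hilbert--Schmidt norm. So in an active episode $b$ we have $\mu_b^\pi=B_bW$, where $B_b$ does not depend on $W$ and $\|B_b\|_{\HS}^2\le mp\kappa$.

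We use the vector contraction inequality \citep[Corollary~4]{maurer}. For $\lambda$-Lipschitz real functions $h_b$ on a Euclidean space and independent uniform signs $\epsilon_b,\epsilon_{bl}$, it states that
\[
\E\sup_W\sum_b\epsilon_bh_b(B_bW)\le\sqrt2\,\lambda\,\E\sup_W\sum_{b,l}\epsilon_{bl}(B_bW)_l.
\]
Apply it conditionally on the data, summing over the active episodes; the others contribute zero for every $\pi$. The right side is at most $\sqrt2\lambda(\sum_b\|B_b\|_{\HS}^2)^{1/2}\le\lambda\sqrt{2nmp\kappa}$. By symmetrisation, the expected supremum of the deviation in either direction is at most $2\lambda\sqrt{2mp\kappa/n}$. McDiarmid's inequality, with differences at most $4Me^H/n$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:combine}
For any $\eta\in(0,1)$, the learner can estimate $J(\theta\pi)$ to within $C2^{-p}+\eta$, simultaneously for all $\pi\in\Pi$ and with probability at least $1-\delta$, from at most
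\[
\eta^{-2}\,e^{2H+6\gamma p}\,(d_ap/x_*)^C\,\big(1+\kappa+\log(1/\delta)\big)
\]
episodes.
\end{lemma}

\begin{proof}
By \eqref{eq:F}, Lemma~\ref{lem:extra} applies to $u\mapsto F^\pi(r_1u)$ with $k=p$, $t=0$, $\beta=1/4$ and $\alpha=\gamma^2/4$. It gives $p+1$ noise levels $x_n\in[x_*,r_1/4]$ and weights, all independent of $\pi$, with
\[
\Big|F^\pi(0)-\sum_n\lambda_nF^\pi(x_n)\Big|\le M3^{-p},\qquad\sum_n|\lambda_n|\le e^{3\gamma p}\le e^{p/4}.
\]
At each level, replace $F^\pi(x_n)$ by the sample mean of $Y\omega^\pi$. Take enough episodes for Lemma~\ref{lem:uniform} to give accuracy $\eta e^{-3\gamma p}$ with failure probability $\delta/(p+1)$. This uses the stated number of episodes. By \eqref{eq:F} and Lemma~\ref{lem:bias}, the total error is at most
\[
C2^{-p}+M3^{-p}+2Me^{-3p/4}+\eta\le C2^{-p}+\eta.\qedhere
\]
\end{proof}

\section{Proof of Main Result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
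\textbf{Case $d_a\le L$.} Apply Lemma~\ref{lem:combine} with
\[
\theta=1,\qquad\gamma=\frac{d_a}{12L},\qquad j_0=\lceil1/x_*\rceil,\qquad p=\lceil C_1L\rceil,\qquad\eta=\frac\eps2.
\]
Here $1/x_*=(576/r_1)(L/d_a)^2$. For a large enough constant $C_1$, condition \eqref{eq:xstar} holds and the total error is at most $\eps$. Also $\gamma p\le Cd_a$.

It remains to bound $H$. By \eqref{eq:nu},
\[
\nu_j\le\frac{C(2/3)^j}{x_*}+\frac{C\sqrt{\log(j+3)}}{j+1}.
\]
Using $\log(1+a+b)\le\log(1+a)+b$ for $a,b\ge0$, we get
\[
\sum_{j<j_0}\log(1+\nu_j)\le C\log^2(1/x_*)+C\log^{3/2}(j_0+3)\le C\log^2(e+L/d_a).
\]
For the remaining coefficients,
\[
\sum_{j\ge j_0}\nu_j^2\le Cj_0^2(4/9)^{j_0}+\frac{C\log(j_0+3)}{j_0}\le\frac C{\sqrt{j_0}}\le\frac{Cd_a}L.
\]
So $V\le Cd_a^2/L\le Cd_a$ and $\sqrt{2Vp}\le Cd_a$. By \eqref{eq:H}, $H\le C\cE$. The factor $(d_ap/x_*)^C$ is polynomial in $d_a$ and $L$. Lemma~\ref{lem:combine} now gives the claimed number of episodes.

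\medskip\noindent
\textbf{Case $d_a>L$.} Let $\psi$ be the conformal map from the convex domain $\cU$ of Lemma~\ref{lem:global}(c) onto the unit disc, normalised by $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, it is real and increasing on the real axis. The number $t=\psi(1)\in(0,1)$ depends only on $(T,M,\rho)$.

Apply Lemma~\ref{lem:extra} at this $t$ to the holomorphic extension of $u\mapsto J(\psi^{-1}(u)\pi)$, with
\[
\alpha=0,\qquad\beta=\tfrac12\min(t,1-t)\sqrt{L/d_a},\qquad k=\lceil C_2L\rceil.
\]
Since $t/(1-\beta)\le2t/(1+t)<1$, a large enough $C_2$ gives
\[
\Big|J(\pi)-\sum_{n=0}^k\lambda_nJ(\theta_n\pi)\Big|\le\frac\eps2,\qquad\sum_n|\lambda_n|\le(4/\beta)^k\le e^{C\cE}.
\]
The gains $\theta_n\in[0,\psi^{-1}(\beta)]\subset[0,1]$ do not depend on $\pi$, and they satisfy $\theta_n\le C\sqrt{L/d_a}$.

Estimate each $J(\theta_n\pi)$ by Lemma~\ref{lem:combine}, with failure probability $\delta/(k+1)$ and
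\[
\gamma=\tfrac1{12},\qquad j_0=0,\qquad p=\lceil C_3\cE\rceil,\qquad\eta=2^{-p}.
\]
Recall that $\cE\ge L$ in this case. For a large enough $C_3$, condition \eqref{eq:xstar} holds and the combined estimation error, at most $Ce^{C\cE}2^{-p}$, is below $\eps/2$. Now $x_*$ is a constant, so $\sum_j\nu_j^2\le C\theta_n^2$. Hence $V\le CL$ and $H\le C\cE$. The total number of episodes is at most $e^{C\cE}(1+\kappa+\log(1/\delta))$.

In both cases the exploration variances \eqref{eq:nu} depend only on $(\eps,d_a,T,M,\rho)$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

All the lower bounds use one change-of-measure argument, in the manner of \citet{auer}. Consider a known system with a fixed start state. A \emph{$K$-family} consists of a finite set $\cW$ and, for each $W\in\cW$, an admissible policy $\pi_W$ and a function $b_W:\cS\to[0,1]$, such that
\begin{enumerate}[label=(\roman*),nosep]
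\item $b_W(s_T)=1$ under $\pi_W$;
\item $\E\big[|\cW|^{-1}\sum_Wb_W(s_T)\big]\le1/K$ under every way of controlling the system.
\end{enumerate}

Form $n$ copies of the system by adding a constant coordinate that is uniform on $\{1,\dots,n\}$. Their $\rho$-neighbourhoods are disjoint, so rewards and policies can be defined separately on each copy. For $\mathbf W\in\cW^n$, let the reward on copy $i$ be $4\eps b_{W_i}$, observed through $Y\in\{-1,1\}$. Let $\Pi$ consist of the policies that follow some $\pi_W$ on each copy. In our examples the $\pi_W$ are distinct, so $\log|\Pi|=n\log|\cW|$.

\begin{lemma}\label{lem:family}
If $K\ge4$ and $\eps\le1/8$, a learner that succeeds for every $\mathbf W$ needs $N\ge nK/(128\eps^2)$ episodes.
\end{lemma}

\begin{proof}
Draw $\mathbf W$ uniformly. Let $U_i\in[0,1]$ be the mean of $b_{W_i}(s_T)$ when the output policy is run on copy $i$. The best value in $\Pi$ is $4\eps$, so an $\eps$-optimal output has $\frac1n\sum_iU_i\ge3/4$. Success therefore implies $\E U_i\ge1/2$ for some $i$.

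Let $P$ be the law of the interaction given $\mathbf W$. Let $P_0$ be its law when the reward on copy $i$ is set to zero. Then $P_0$ does not depend on $W_i$, so by (ii) the mean of $U_i$ under $P_0$, averaged over $\mathbf W$, is at most $1/K$.

The two laws differ only in the returns observed on copy $i$. Each such return contributes
\[
-\tfrac12\log\big(1-16\eps^2b_{W_i}(s_T)^2\big)\le16\eps^2b_{W_i}(s_T)
\]
to the chain rule for $\mathrm{KL}(P_0\|P)$. Each episode lands on copy $i$ with probability $1/n$. By (ii), the divergence averaged over $\mathbf W$ is at most $16\eps^2N/(nK)$. The inequalities of Pinsker and Jensen give
\[
\frac12\le\frac1K+\sqrt{\frac{8\eps^2N}{nK}},
\]
and the claim follows.
\end{proof}

\paragraph{A family for few actions.}
Let $1\le d\le d_a$ and $\lambda\ge2^{16}d$, and put $k=\lfloor\frac1{16}\log_2(\lambda/d)\rfloor\ge1$. Define $y(t)\in\R^k$ by $y_j(t)=4^{-j}\sin(2\pi jt)$ for $j=1,\dots,k$. If $|\operatorname{Im}t|\le1/10$, then $|y_j(t)|\le2^{-j}$, so $|y(t)|\le1$.

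The state is $(t,X)$ with $X\in\R^{k\times d}$. It starts at $0$ and follows
\[
\dot t=1,\qquad\dot X=y(t)\,a^\top,
\]
where only the first $d$ action coordinates are used. Take $\cS=[0,1]\times\{|X|\le1\}$. For $W\in\R^{k\times d}$ with $|W|\le1$, the policy $\pi_W=W^\top y(t)$ is admissible. It ends at $X=GW$, where $G=\operatorname{diag}(16^{-j}/2)$.

Let $\cW$ consist of the matrices $W$ for which all entries of $\sqrt\lambda\,GW$ lie in $\{1,\dots,3\cdot2^k\}$. They satisfy
\[
|W|^2\le36\cdot2^{10k}\,kd/\lambda\le2^{16k}d/\lambda\le1.
\]
Put $b_W=\exp(-\lambda(X-GW)\cdot(X-GW))$. For real $u$ we have $\sum_{l\in\mathbb Z}e^{-(l-u)^2}\le1+\sqrt\pi<3$. So $\sum_Wb_W\le3^{kd}$ on $\cS$, while $|\cW|=(3\cdot2^k)^{kd}$. This is therefore a $K$-family with
\begin{equation}\label{eq:few}
K=2^{k^2d},\qquad\log|\cW|\le3\log K.
\end{equation}
On $\cS_\rho$ we have $|b_W|\le e^{\lambda/100}$.

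\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First suppose $d_a\le5L$. Use the family above with $\lambda=L$ and $d=\min(d_a,\lfloor2^{-16}L\rfloor)$. The rewards are bounded by $4\eps^{0.99}\le1$ on $\cS_\rho$, so Assumption~\ref{ass} holds. If $d=d_a$, then $k\ge c\log(e+L/d_a)$. Otherwise $d\ge cL$ and $\cE\le CL$. In either case $\log K\ge c\,\cE$.

Now suppose $d_a>5L$, and put $k=\lceil L\rceil$, so that $d_a\ge4k$. We use powers of a linear form, as in the bandit lower bounds of \citet{huang}. Let $\dot s=a$ and $s_0=0$, and let $\cS$ be the unit ball. Take
\[
\cW=\{\pm d_a^{-1/2}\}^{d_a},\qquad\pi_W\equiv W,\qquad b_W(s)=(W\cdot s)^{2k}.
\]
The rewards are bounded by $4\eps(1.1)^{2k}\le5\eps^{0.8}\le1$ on $\cS_\rho$. The even moments of a sum of random signs are at most those of a Gaussian with the same variance. Hence, on $\cS$, the average of $b_W$ over $W$ is at most $(2k-1)!!\,d_a^{-k}\le(k/d_a)^k$. So we may take $K=(d_a/k)^k$, and again $\log K\ge c\,\cE$. Moreover, for $k\ge4$,
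\[
\sqrt K\ge(d_a/k)\,2^{k-2}\ge d_a\ge\log|\cW|.
\]

Since $\cE\ge\frac13\log L$, in both cases $K\to\infty$ as $\eps\to0$, uniformly in $d_a$. For small $\eps$ we therefore have $K/(128\log|\cW|)\ge K^{1/4}$. Lemma~\ref{lem:family} gives $N\ge\eps^{-2}\log|\Pi|\,K^{1/4}$ for every $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(a) Let $k=\lfloor(L/216^2)^{1/8}\rfloor$. The state is $(\xi,G,X)\in\R^k\times\R^{k\times k}\times\R^k$, and it starts at $0$. The component $\xi$ is a Brownian motion with covariance $\mathrm{Id}/k$. With $y=o(\xi)$ as in \eqref{eq:normalise}, the other components follow
\[
\dot G=yy^\top,\qquad\dot X=ya.
\]
Take $\cS=\R^k\times\{|G|\le1\}\times\{|X|\le1\}$ and
\[
\cW=\{\pm k^{-1/2}\}^k,\qquad\pi_W=W\cdot y,\qquad b_W=\exp\big(-L(X-GW)\cdot(X-GW)\big).
\]
The drift and the policies satisfy the required bounds, and the rewards are bounded by $4\eps^{0.96}$ on $\cS_\rho$. Under $\pi_W$ we have $X=GW$, which gives (i).

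For (ii), we show that the points $G_1W$ are well separated, where $G_1$ is the value of $G$ at time $1$. A standard Brownian motion $B$ satisfies $\E\exp(-u\int_0^1B^2)=(\cosh\sqrt{2u})^{-1/2}$ \citep{cameron}. Markov's inequality with $u=1/(8\eta^2)$ gives
\[
\Pr\Big(\int_0^1B^2\le\eta\Big)\le\sqrt2\,e^{-1/(8\eta)}.
\]
Take $\eta=1/(24k)$ and apply this to $B=\sqrt k\,\hat v\cdot\xi$, for each unit vector $\hat v$ in the direction of a nonzero element of $\{-1,0,1\}^k$. Also apply $\Pr(\sup_{t\le1}B_t^2>8k)\le2e^{-4k}$ to each coordinate of $\sqrt k\,\xi$. Outside an event of probability at most $\sqrt2\,3^ke^{-3k}+2ke^{-4k}\le2^{-k}$, every such $\hat v$ satisfies
\[
\hat v^\top G_1\hat v=\int_0^1\frac{(\hat v\cdot\xi_t)^2}{1+|\xi_t|^2}\,dt\ge\frac1{24k^2\cdot9k}.
\]
In that case distinct points $G_1W$ are at least $2/(216k^{7/2})$ apart. Whatever the final value of $X$, all but at most one of the $b_W$ are then at most $e^{-k}$, so their sum is at most $2$. The exceptional event adds at most $1$ to the expected sum. Thus (ii) holds with $K=2^k/3$. Since $\log|\cW|\le k$, Lemma~\ref{lem:family} gives the claim.

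\medskip\noindent
(b) Use the family for few actions with $n=d=1$ and $\lambda=\eps^{-2/q}$. Along any real line, $b_W$ is a one-dimensional Gaussian bump of width $\lambda^{-1/2}$ and height at most $1$. By polarisation, the derivatives of $4\eps b_W$ of order $l\le q$ have operator norm at most $C_q\eps\lambda^{l/2}\le C_q$. The class has complexity at most $1$, with $\Phi=y(t)^\top$. By \eqref{eq:few}, $\log K\ge cL^2/q^2$ for small $\eps$, and Lemma~\ref{lem:family} applies.
\end{proof}

\section{Feature Representation of Deep Networks}\label{app:nets}

\begin{proof}[Proof of Proposition~\ref{prop:nets}]
Represent each unit as a series $\sum_{n\ge0}A_n\cdot o^{\otimes n}$ with real tensors $A_n$, and call $\sum_n2^n|A_n|$ the size of the series. Size is subadditive. It is also submultiplicative, since $|A\otimes A'|=|A||A'|$. Write $\varphi(u)=\sum_n\varphi_nu^n$ and $\tilde\varphi(u)=\sum_n|\varphi_n|u^n$. Applying $\varphi$ to a series of size at most $u$ gives a series of size at most $\tilde\varphi(u)$, which is finite because $\varphi$ is entire.

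The units of layer $l$ therefore have size at most $B_l$, where $B_1=\tilde\varphi(2B)$ and $B_{l+1}=\tilde\varphi(B(1+B_l))$. The output is a series of the same kind, whose tensors carry one extra index for the action coordinate. Its size is at most $B'=B(1+B_h)$. Since $|o|\le1$, the network is bounded by $B'$ on $\cS_\rho$.

Put $W=(2^nA_n/B')_{n\ge0}$, so that $|W|\le1$. The network equals
\[
\Phi(s)W:=B'\sum_n2^{-n}\,W_n\cdot o(s)^{\otimes n}.
\]
The map $\Phi$ does not depend on the network, and $\|\Phi(s)\|_{\HS}^2=d_aB'^2\sum_n4^{-n}|o(s)|^{2n}\le2d_aB'^2$.
\end{proof}

\section{Related Work}\label{app:related}

The question we answer comes from \citet{tiwari25}, as does the idea that a series expansion in time exposes degrees of freedom counted by $d_a$. \citet{tiwari26} continue that programme by describing actor-critic training dynamics in stochastic environments. Neither paper bounds the number of episodes needed to learn.

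Reweighting one batch of random trajectories to evaluate a whole policy class is due to \citet{kearns}. \citet{krishnamurthy} and \citet{jia} study the limits of agnostic RL with finitely many actions and decisions. For continuous actions, \citet{kalluszhou} smooth a deterministic policy with a kernel before reweighting. \citet{kallusuehara} extend this to $H$ decisions. Their estimators with cumulative weights have mean squared error $n^{-4/(H+4)}$ from $n$ episodes, which degenerates as $H\to\infty$. They also obtain $n^{-4/5}$, given smooth transition densities and sufficiently accurate estimates of state density ratios and $q$-functions. In our setting the learner designs the exploration and the transitions have no densities. For fixed $d_a$, Theorem~\ref{thm:main} gives squared error $n^{-1+o(1)}$ with a continuum of decisions.

Smoothness has also been used to learn value functions. With a generative model, \citet{maran} need $\tilde O(\eps^{-2-d/(\nu+1)})$ samples for smoothness of order $\nu$ in state-action dimension $d$. \citet{haussmann} obtain rates for fitted Q-iteration whose exponent depends on $d_s+d_a$ under deterministic dynamics. These methods aim at the globally optimal policy, while we compete with a given class. In continuous time, \citet{mou} proves oracle inequalities like those of supervised learning, using uniformly elliptic noise and classes of value and advantage functions. Theorem~\ref{thm:main} uses neither.

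Adding noise on purpose and then extrapolating to zero noise is the principle of simulation-extrapolation in statistics \citep{cook} and of error mitigation in quantum computing \citep{temme}. The weighted norms of Appendix~\ref{app:background} are a form of the method of majorants \citep[see][]{lax}. The step that lets these tools work for feedback control is the change of variables on Taylor coefficients in Appendix~\ref{app:estimate}, together with the extra factor $1/(j+1)$ in \eqref{eq:coeff}. That factor makes the effect of the noise on the policy square summable relative to the noise itself, so the higher coefficients can be reweighted at almost no cost.

\end{document}
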